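# Two Positions Suffice: An Elementary Analysis of Calibrated Recommendations with Sponsored Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Tang, Cai, and Wang (2025) gave a $1/(2+\epsilon)$-approximation algorithm for building a calibrated list of $k$ items that contains every sponsored item, when quality scores are nonnegative. Their guarantee rests on a general theorem about submodular maximization over two matroids. This paper proves the guarantee directly, using a pairing of list positions and one inequality for square roots. The proof covers their algorithm under the usual settings of its local search: exchange size at least two and tolerance at most $\epsilon/k$. It also shows that changing two positions at a time is enough, so the same ratio is reached with a number of objective evaluations polynomial in the input size and in $1/\epsilon$.

## Introduction

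A recommendation list is calibrated when its mix of classes resembles a target mix (Steck 2018). A listener who divides her time between jazz and folk, for instance, should be offered both. A platform that has sold placements to advertisers has less freedom to arrange this, because the sponsored items must appear whatever their classes are.

Yuan et al. (2025) formalized this task as calibrated recommendation with sponsored items (CRSI). Their main result, Theorem 1 of that paper, is an approximation ratio of $1/(2+\epsilon)$. They relax lists to sets of item-position pairs, show that the relaxed objective is monotone and submodular, and express the constraints as two matroids. The ratio then comes from a theorem of Lee, Sviridenko, and Vondrák (2010), which carries most of the difficulty. Yet one of the two matroids merely counts the unsponsored items. This suggests a question: *"Does the guarantee need the theory of matroid intersection at all?"*

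We show that it does not. Our contributions are the following.

1. We give a self-contained proof of the $1/(2+\epsilon)$ guarantee, assuming nonnegative scores as the original analysis does. It uses neither submodularity nor any matroid exchange property. The only fact it needs about the local search called by Yuan et al. is its stopping rule.

2. We show that the search may be confined to changes in two positions. For $n$ items and $\epsilon\le 1$, this takes $O(n^2k^3\log(2k)/\epsilon)$ evaluations of the objective. The bound for the general search has $1/\epsilon$ in the exponent.

## Related Works

Two lines of research bear on this paper. One supplies the model, and the other supplies the method.

**Calibrated Recommendation.** Steck (2018) introduced calibration, and Kleinberg, Ryu, and Tardos (2023) obtained approximation guarantees for it with position weights. Counting an item once, at its best position, is a device from their work and from Tang et al. (2024). The relaxation **P.1** and the conversion in Phase 2 below are due to Yuan et al. (2025). We keep both because they define the algorithm under study, and we prove everything we need about them.

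**Local Search under Matroid Constraints.** Fisher, Nemhauser, and Wolsey (1978) showed that single swaps give ratio $1/2$ for a monotone submodular function over one matroid. We borrow their plan of summing over exchanges with an optimal solution, as well as the standard practice of accepting only sizable improvements. For two matroids, the ratio $1/(2+\epsilon)$ is due to Lee et al. (2009) in the partition case, which is the closest earlier analysis, and to Lee, Sviridenko, and Vondrák (2010) in general. These proofs decompose an exchange graph into paths and cycles, cut them into pieces of length $O(1/\epsilon)$, and average over the cuts. Chekuri et al. (2026) use the same scheme. Our observation is that in **P.1** the exchanges can be chosen disjoint and confined to two positions each, so there is nothing to cut. Swaps for matroid bases with a prescribed number of elements of one color were studied, for linear objectives, by Gabow and Tarjan (1984).

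The quota in **P.1** can also be read as a knapsack constraint. For one matroid and one knapsack, the combinatorial algorithm of Sarpatwar, Schieber, and Shachnai (2017) has the smaller ratio $(1-e^{-2})/2$. The continuous relaxation and randomized rounding of Chekuri, Vondrák, and Zenklusen (2010) give the larger ratio $1-1/e-\epsilon$, with considerably more machinery. Our aim is a short proof, and we do not claim a new ratio.

## Preliminaries and Problem Statement

We write $[k]=\{1,\dots,k\}$ and $u^+=\max\{u,0\}$. A maximum over the empty set is $0$.

### Preliminary: Items, Classes, and Positions

Let $\mathcal I$ be a set of $n$ items and $\mathcal G$ a set of classes with target distribution $p$. Item $i$ has a class distribution $q_i$ and a quality score $s_i\ge 0$. Nonnegativity of the scores is implicit in Yuan et al. (2025), whose monotonicity lemma relies on it. Position $j\in[k]$ has weight $w_j\ge 0$.

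The items of a given set $\mathcal I^s\subseteq\mathcal I$ are *sponsored*, and the others are *organic*. We assume $|\mathcal I^s|\le k\le n$, since otherwise no feasible list exists, and we put $r=k-|\mathcal I^s|$.

### Problem Formulation

Let $\Pi$ consist of the lists $\pi=(\pi_1,\dots,\pi_k)$ of distinct items that contain all of $\mathcal I^s$. Each has exactly $r$ organic items. For a parameter $\lambda\in[0,1]$, the CRSI problem is:

> **P.0** Maximize over $\pi\in\Pi$
> $$z(\pi)=(1-\lambda)\sum_{j\in[k]}s_{\pi_j}+\lambda\sum_{g\in\mathcal G}\sqrt{p(g)\sum_{j\in[k]}w_j\,q_{\pi_j}(g)}.$$

Throughout, $\pi^*$ is an optimal list.

## Approximation Algorithms

The algorithm of Yuan et al. has two phases. The first runs a local search over lists that may have gaps and repetitions. The second repairs the result.

### Phase 1: Local Search over Drafts

A *draft* is a set $U\subseteq\mathcal I\times[k]$ with at most one pair at each position and at most $r$ pairs whose item is organic. For nonnegative coefficients $a_{ij}$, define the *contribution* of item $i$ and the total contribution by
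$$c_i(U)=\max\{a_{ij}:(i,j)\in U\},\qquad L(U)=\sum_{i\in\mathcal I}c_i(U).\tag{1}$$
Write $L_0$ for this total when $a_{ij}=s_i$, and $L_g$ when $a_{ij}=w_jq_i(g)$. In this notation, the relaxation of Yuan et al. is:

> **P.1** Maximize over drafts $U$
> $$f(U)=(1-\lambda)L_0(U)+\lambda\sum_{g\in\mathcal G}\sqrt{p(g)}\,\sqrt{L_g(U)}.$$

Two drafts are *neighbors* if they differ in at most two positions. In particular, a draft is its own neighbor. The next lemma says that a draft worth less than half the optimum has a better neighbor.

**Lemma 1** *If $U$ is a draft and $U'$ is a neighbor of $U$ of largest value, then*
$$k\,\bigl(f(U')-f(U)\bigr)\ \ge\ z(\pi^*)-2f(U).$$

*Proof:* We first pair positions. Let $X$ be the set of positions where $U$ has an organic item and $\pi^*$ does not. Let $Y$ be the set where $\pi^*$ has an organic item and $U$ does not. Then $U$ has exactly $r-(|Y|-|X|)$ organic pairs, so $|X|\le|Y|$. Give each position of $X$ its own partner in $Y$. These couples, together with all remaining positions taken singly, partition $[k]$ into *blocks*.

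For a block $B$, form $U^B$ from $U$ by overwriting each position $j\in B$ with $\pi^*_j$. The number of organic pairs changes only if $B$ is an unpartnered position of $Y$. It then grows by one, and there is room because $|Y|>|X|$. So every $U^B$ is a draft and a neighbor of $U$.

Let $O=\{(\pi^*_j,j):j\in[k]\}$, so that $f(O)=z(\pi^*)$. There are at most $k$ blocks and $f(U')\ge f(U)$, so it is enough to prove
$$\sum_B\bigl(F(U^B)-F(U)\bigr)\ \ge\ F(O)-2F(U)\tag{2}$$
for $F=f$. Inequality (2) is preserved by nonnegative linear combinations. We therefore need it only for $F=L$ and $F=\sqrt L$, with $L$ as in (1).

Put $x=L(U)$. Define the gain and the loss of block $B$ by
$$d_B=\sum_i\bigl(c_i(U^B)-c_i(U)\bigr)^+,\qquad \ell_B=\sum_i\bigl(c_i(U)-c_i(U^B)\bigr)^+,$$
so that $L(U^B)=x+d_B-\ell_B$, and let $d=\sum_B d_B$.

An item $i$ loses at most $c_i(U)$, and it loses in at most one block, because a position attaining $c_i(U)$ is untouched by all blocks but one. An item $i$ of $\pi^*$ has $c_i(U^B)\ge c_i(O)$ for the block $B$ containing its position in $\pi^*$, and all other items have $c_i(O)=0$. Summing these two observations over the items gives
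$$\sum_B\ell_B\le x,\qquad x+d\ge L(O).\tag{3}$$

For $F=L$, the left side of (2) is $d-\sum_B\ell_B\ge L(O)-2x$, as required.

For $F=\sqrt L$ and $x>0$, the bounds $0\le L(U^B)\le x+d$ give
$$\sqrt{L(U^B)}-\sqrt x=\frac{d_B-\ell_B}{\sqrt{L(U^B)}+\sqrt x}\ \ge\ \frac{d_B}{\sqrt{x+d}+\sqrt x}-\frac{\ell_B}{\sqrt x}.$$
By (3), the sum over $B$ is at least $(\sqrt{x+d}-\sqrt x)-\sqrt x\ge\sqrt{L(O)}-2\sqrt x$. If $x=0$, every $\ell_B$ vanishes, and the left side of (2) is $\sum_B\sqrt{d_B}\ge\sqrt d\ge\sqrt{L(O)}$. □

**Remark** Yuan et al. solve **P.1** with the search of Lee, Sviridenko, and Vondrák (2010), which has an exchange size $t$ and a tolerance $\delta$. It stops at a draft $U$ only when no draft obtained by adding at most $t$ pairs and deleting at most $2t$ pairs has value above $(1+\delta)f(U)$. For a target ratio $1/(2+\epsilon)$ with $\epsilon<1$, one takes $t\ge1/\epsilon$ and $\delta$ at most $\epsilon$ divided by the size $nk$ of the ground set. We use only the weaker conditions $t\ge2$ and $\delta\le\epsilon/k$.

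### Phase 2: From a Draft to a Feasible List

Given a draft $U$, keep each of its items at one position of largest weight among those it occupies, and erase its other copies. Put the missing sponsored items in any empty positions. Fill what remains with any distinct unused items.

**Lemma 2** *This procedure yields a list $\pi\in\Pi$ with $z(\pi)\ge f(U)$.*

*Proof:* The organic items of $U$ and all the sponsored items together number at most $r+|\mathcal I^s|=k$, so they fit. Since $n\ge k$, the list can be completed. Erasing the extra copies changes no contribution to $L_0$ or to any $L_g$, and the new items contribute nonnegative amounts. On the pairs of a list without repetitions, $f$ equals $z$. □

Algorithm 1 combines the two phases, searching only among neighbors.

> **Algorithm 1: Two-Position Search for CRSI**
>
> **Input:** An instance of **P.0** and $\epsilon>0$
>
> **Output:** A list $\pi\in\Pi$
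>
> 1. Set $U\leftarrow\emptyset$.
> 2. Find a neighbor $U'$ of $U$ of largest value.
> 3. If $f(U')>(1+\epsilon/k)f(U)$, set $U\leftarrow U'$ and go to step 2.
> 4. Apply Phase 2 to $U$ and return the resulting list.

**Example:** This instance shows why positions must be paired. Take $k=2$, $w=(1,0)$, and $\lambda=1/2$. Item $a$ is sponsored and item $b$ is organic, with $q_a=(0,1)$, $q_b=p=(1,0)$, and $s_a=s_b=\eta$ for a small $\eta>0$. The draft $\{(a,1),(b,2)\}$ has value $\eta$, while $\pi^*=(b,a)$ has value $\eta+1/2$. No change to a single position helps, since writing $b$ in position 1 would exceed the quota $r=1$. In the proof of Lemma 1 we have $X=\{2\}$ and $Y=\{1\}$, and overwriting the block $\{1,2\}$ reaches the optimum.

### Performance Analysis

Part (a) of the following result is Theorem 1 of Yuan et al. (2025).

**Theorem 1** *Let $\epsilon>0$. On every instance of **P.0** with nonnegative scores, each of the following returns a list $\pi\in\Pi$ with $z(\pi)\ge z(\pi^*)/(2+\epsilon)$:*

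*(a) the algorithm of Yuan et al., with any exchange size $t\ge2$ and tolerance $0\le\delta\le\epsilon/k$;*

*(b) Algorithm 1, which executes step 2 at most $2+(1+k/\epsilon)\ln k$ times, using $O(n^2k^2)$ evaluations of $f$ each time.*

*Proof:* Passing to a neighbor adds at most two pairs and deletes at most two. Hence both searches stop at a draft $U$ whose neighbors all have value at most $(1+\epsilon/k)f(U)$. Lemma 1 gives $z(\pi^*)-2f(U)\le\epsilon f(U)$, and Lemma 2 gives
$$z(\pi)\ \ge\ f(U)\ \ge\ \frac{z(\pi^*)}{2+\epsilon}.$$

It remains to count the steps of Algorithm 1. By Lemma 1 with $U=\emptyset$, the first move reaches value at least $z(\pi^*)/k$. Each later move multiplies the value by more than $1+\epsilon/k$, and by Lemma 2 no draft is worth more than $z(\pi^*)$. So there are at most $\ln k/\ln(1+\epsilon/k)\le(1+k/\epsilon)\ln k$ later moves. Step 2 runs once per move and once more at the end, and a draft has at most $k^2(n+1)^2$ neighbors. □

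## Conclusion

With nonnegative scores, the $1/(2+\epsilon)$ guarantee for CRSI follows from pairing each position that would release an organic slot with one that would use it. The same argument shows that a search over two positions attains this ratio. Two questions remain. 1. Can an equally short argument reach $1-1/e-\epsilon$? 2. Do exchanges of constant size still suffice when each advertiser restricts the positions of its own item? Our pairing uses the fact that a single quota links the positions, so it does not settle that case.

## References

Chekuri, C.; Rohwedder, L.; Singer, N.; Vondrák, J.; and Zenklusen, R. 2026. Submodular Maximization over Bipartite Perfect Matchings and Matroid Intersection Bases. arXiv:2609.21696.

Chekuri, C.; Vondrák, J.; and Zenklusen, R. 2010. Dependent randomized rounding via exchange properties of combinatorial structures. In *Proceedings of the 51st IEEE Symposium on Foundations of Computer Science*, 575–584.

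Fisher, M. L.; Nemhauser, G. L.; and Wolsey, L. A. 1978. An analysis of approximations for maximizing submodular set functions—II. *Mathematical Programming Study*, 8: 73–87.

Gabow, H. N.; and Tarjan, R. E. 1984. Efficient algorithms for a family of matroid intersection problems. *Journal of Algorithms*, 5(1): 80–131.

Kleinberg, J.; Ryu, E.; and Tardos, É. 2023. Calibrated Recommendations for Users with Decaying Attention. arXiv:2302.03239.

Lee, J.; Mirrokni, V. S.; Nagarajan, V.; and Sviridenko, M. 2009. Non-monotone submodular maximization under matroid and knapsack constraints. In *Proceedings of the 41st ACM Symposium on Theory of Computing*. arXiv:0902.0353.

Lee, J.; Sviridenko, M.; and Vondrák, J. 2010. Submodular maximization over multiple matroids via generalized exchange properties. *Mathematics of Operations Research*, 35(4): 795–806.

Sarpatwar, K. K.; Schieber, B.; and Shachnai, H. 2017. Constrained Submodular Maximization via Greedy Local Search. arXiv:1705.06319.

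Steck, H. 2018. Calibrated recommendations. In *Proceedings of the 12th ACM Conference on Recommender Systems*, 154–162.

Tang, S.; Cai, S.; Yuan, J.; and Han, K. 2024. Assortment Planning with Sponsored Products. In *The 30th International Computing and Combinatorics Conference*. arXiv:2402.06158.

Yuan, J.; Tang, S.; Cai, S.; and Wang, Y. 2025. Responsible RecSys by Design: Approximation Algorithms for Calibrated Recommendations with Sponsored Items. *Proceedings of the International AAAI Conference on Web and Social Media*, 19(1). doi:10.1609/icwsm.v19i1.35928.
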